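\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\fb}[1]{\mathbf{#1}}
\newcommand{\db}[1]{\dot{\mathbf{#1}}}
\newcommand{\oT}{\overline{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{^{\mathsf{T}}}

\begin{document}

\title{Connectivity-Preserving Swarm Teleoperation Over Switching Trees With Time-Varying Delays: A Sharp Threshold for Small Range Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A teleoperated swarm that keeps its initial links must refuse many commands that would leave it connected. A swarm that gives up links risks disconnection, because its robots decide on delayed information. This paper determines how much communication range must be held in reserve to avoid both outcomes. Let the commanded speeds be at most $v$ and the time-varying delays at most $\oT$. The swarm must stay connected under all commands. It must also track them as long as the commanded network, with its range reduced by $\epsilon$, has diameter at most $\Delta$. If $\epsilon>2\lceil\Delta/2\rceil v\oT$, a distributed control based on a switching spanning tree meets both requirements for any number of Euler-Lagrange robots. The robots start at rest, share a clock, relay messages, and have bounded actuators whose required size depends on the tracking tolerance. If $\epsilon<2\lceil\Delta/2\rceil v\oT$, no deterministic distributed control meets both requirements with a small tolerance. This converse assumes equal radii and a margin that is small relative to them. It holds for at least $2\Delta$ robots in three dimensions, and for at least $\Delta+1$ speed-limited robots in the plane. The control can also preserve any prescribed initial links and, with a synchronizing command, satisfies an exponential input-to-state stability estimate.
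\end{abstract}

\section{Introduction}

Teleoperation lets human operators direct a multi-robot system in tasks that it cannot complete alone~\cite{Franchi,Lee}. The robots coordinate over links of limited range, and the operators may unknowingly command them to break these links. The swarm controller must therefore overrule some commands. It is useful to the extent that it overrules few.

Local connectivity controllers protect a fixed set of links, by confining neighbours to a common ball~\cite{Ando} or by coupling them through potentials~\cite{Ji}. Potential-based designs cover autonomous Euler-Lagrange (EL) networks with delays and bounded actuation~\cite{YangCyb}, and the teleoperation of a tree network by several users~\cite{YangTRO}. The starting point of this paper is the result of Yang, Shi and Constantinescu~\cite[Theorem~2]{Yang}. They preserve the initial tree of an EL swarm subject to a bounded user force and to bounded time-varying delays, and they derive input-to-state stability (ISS). Their gains depend on the algebraic connectivity of the tree. They leave switching trees, limited actuation and unequal radii for future work.

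Global connectivity controllers allow links to break. They regulate the algebraic connectivity~\cite{Giordano}, agree on link deletions~\cite{Zavlanos}, rearrange a spanning tree~\cite{Schuresko,Luo}, or filter the output of a motion planner~\cite{Cornejo}. A recent design for double integrators uses a central manager and an average dwell time~\cite{Sekercioglu}. Fewer results address delays. Wu and Dai~\cite{Wu} protect the topology of an ad hoc network with a range buffer proportional to speed times delay. Capelli \emph{et al.}~\cite{Capelli} inflate distances similarly, as a heuristic within a barrier function controller. Garg and Yu~\cite{Garg} let a central node add and delete links based on delayed position estimates, subject to a bound on the diameter. To the best of our knowledge, this literature does not identify the least reserve of range with which a distributed controller can both guarantee connectivity and obey the commands that do not threaten it.

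This paper extends the theorem of~\cite{Yang} to switching trees and identifies that reserve. Let $v$ bound the commanded speeds, let $\oT$ bound the delays, and let $\Delta$ bound the diameter of the commanded networks that must be tracked. The critical range margin is
\begin{equation}\label{eq:crit}
\epsilon^{\ast}=2\lceil\Delta/2\rceil\,v\oT .
\end{equation}
The contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item Above~\eqref{eq:crit}, and under an explicit actuator condition, a distributed control maintains connectivity and tracks all such commands (Theorem~\ref{th1}). It admits unequal radii and forces on all robots, and it preserves any prescribed initial links. For given $\Delta$, its parameters do not depend on the size of the swarm.
\item Below~\eqref{eq:crit}, no deterministic distributed control does so with a small tracking tolerance, whatever its actuators, memory and bandwidth (Theorem~\ref{th2}). This is proved for equal radii, no prescribed links and small margins, either in space with at least $2\Delta$ robots or in the plane under a speed limit.
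\item With a synchronizing command, the swarm satisfies an exponential ISS estimate from rest, even if the tree switches at every sampling instant (Corollary~\ref{cor1}). Prescribing all links of the initial tree then recovers the guarantees of~\cite{Yang} with bounded actuators.
\end{enumerate}
Unlike the control in~\cite{Yang}, the present one needs labels, a common clock and relayed messages.

The design borrows several tools: virtual proxies~\cite{Lee,YangCyb}, sliding variables~\cite{Slotine,Yang}, midpoint balls~\cite{Ando}, local tests for membership in an optimal spanning tree~\cite{Li}, and the spanning forest of most recent edges used for graph streams~\cite{Crouch}. The converse is an indistinguishability argument of the kind familiar in distributed computing~\cite{Linial}. The main new step is to rank the links by the last time at which they were short. A link can then enter the protected tree only with its whole margin available, so repeated switching cannot erode the margin.

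\section{Problem Formulation}

Consider $N\ge2$ slave robots with positions $\fb{x}_i\in\mathbb{R}^n$ and dynamics
\begin{equation}\label{eq:EL}
\fb{M}_i(\fb{x}_i)\ddot{\fb{x}}_i+\fb{C}_i(\fb{x}_i,\db{x}_i)\db{x}_i=\fb{u}_i+\fb{f}_i ,
\end{equation}
where $\fb{u}_i$ is the control and $\fb{f}_i$ is a user or environment force. The matrices are smooth and have the usual properties:
\begin{enumerate}[label=P.\arabic*]
\item $\lambda_{i1}\fb{I}\preceq\fb{M}_i\preceq\lambda_{i2}\fb{I}$, with $\lambda_{i1}>0$;
\item $\db{M}_i-2\fb{C}_i$ is skew-symmetric;
\item $\|\fb{C}_i(\fb{x},\fb{y})\fb{z}\|\le c_i\|\fb{y}\|\|\fb{z}\|$.
\end{enumerate}
The design uses only the constants in these properties.

Each pair $e=\{i,j\}$ has a radius $r_e$, for instance the smaller of the ranges of its two slaves. Slave $i$ \emph{hears} slave $j$ at time $t$, and receives what $j$ broadcast at time $t-T_{ji}(t)$, iff
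\begin{equation}\label{eq:hear}
\|\fb{x}_i(t)-\fb{x}_j(t-T_{ji}(t))\|<r_e .
\end{equation}
As in~\cite{Yang}, the link $e$ exists at time $t$ iff each of its ends hears the other. The existing links form the graph $\cG(t)$.

Fix a margin $0<\epsilon<\min_e r_e$ and let $\hat r_e=r_e-\epsilon$. The pair $e$ is \emph{short} in a configuration $\fb{z}=(\fb{z}_1,\dots,\fb{z}_N)$ if $\|\fb{z}_i-\fb{z}_j\|\le\hat r_e$. The short pairs form the graph $\hG(\fb{z})$. A possibly empty set $\cP$ of \emph{pinned} links lists those that must never break.

\begin{assumption}\label{a1}
$\hG(\fb{x}(0))$ is connected and contains $\cP$.
\end{assumption}
\begin{assumption}\label{a2}
The forces are measurable and $\|\fb{f}_i\|\le\overline f_i$. Each slave receives a measurable velocity command with $\|\fb{w}_i\|\le v$. The value $\fb{w}_i(t)$ is revealed only to slave $i$, and not before time $t$.
\end{assumption}
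\begin{assumption}\label{a3}
The delays satisfy $0\le T_{ij}(t)\le\oT$ for a known $\oT>0$, and are otherwise arbitrary.
\end{assumption}
\begin{assumption}\label{a4}
The slaves are at rest, and broadcast, during $[-\oT,0]$. They have distinct labels and a common clock, and each measures its own position and velocity.
\end{assumption}

The commands may come from operators, from an autonomous task, or from both. Section~\ref{sec:iss} generates them from the user force. The commanded positions are
\[
\fb{y}_i(t)=\fb{x}_i(0)+\int_0^t\fb{w}_i(\tau)\,d\tau .
\]
For an integer $1\le\Delta\le N-1$, a configuration $\fb{z}$ is \emph{$\Delta$-admissible} if $\hG(\fb{z})$ contains $\cP$ and is connected with diameter at most $\Delta$. The choice $\Delta=N-1$ places no restriction on the diameter. Throughout,
\[
H=\lceil\Delta/2\rceil .
\]

A \emph{distributed control} is any deterministic rule by which each slave computes its force and its broadcast from the history of its own state, command and external force, and from the messages it has heard. Each slave is assumed to respond to its inputs with a unique continuous trajectory.

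\begin{problem}\label{prob}
Given $\Delta$, a tolerance $\eta>0$, actuator bounds $\overline u_i$ and a factor $\kappa\ge3$, find a distributed control such that, under Assumptions~\ref{a1}--\ref{a4} and for all $t\ge0$ and all $i$:
\begin{enumerate}
\item $\|\fb{u}_i(t)\|\le\overline u_i$ and $\|\db{x}_i(t)\|\le\kappa v$;
\item $\cG(t)$ is connected and contains $\cP$;
\item if $\fb{y}(\tau)$ is $\Delta$-admissible for all $\tau\in[0,t]$, then $\|\fb{x}_i(t)-\fb{y}_i(t)\|\le\eta$.
\end{enumerate}
\end{problem}

\begin{remark}
The third objective rules out a fixed tree at every speed. Take three coincident slaves with equal radii, $\cP=\emptyset$ and $\Delta=2$. Command the two ends of a tree link to travel a distance $\hat r$ in opposite directions. The command is admissible throughout, and tracking it breaks that link whenever $2\hat r-2\eta\ge r$.
\end{remark}

\section{Main Results}

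The section begins by reducing link maintenance to a condition on sampled proxies. It then constructs the switching tree and the control, proves that the margin of the control cannot be lowered, and ends with the ISS analysis.

The design uses a constant $\delta\in(0,\eta)$ such that
\begin{align}
\left(8\lambda_{i2}/\delta+6c_i\right)v^2&<\overline u_i-\overline f_i,\quad i=1,\dots,N,\label{eq:act}\\
2Hv\oT+2\delta&<\epsilon .\label{eq:margin}
\end{align}
Choose an integer $q\ge2v\oT/(\eta-\delta)$ and set
\[
h=\oT/q,\qquad t_k=kh,\qquad m=Hq .
\]

\subsection{Set Invariance by Proxy Tracking}

Each slave follows a proxy $\fb{p}_i(t)$ with the saturated control
\begin{equation}\label{eq:u}
\fb{u}_i=-\frac{\overline u_i\,\fb{s}_i}{\max(\varphi_i,\|\fb{s}_i\|)},\qquad
\fb{s}_i=\db{x}_i+\sigma(\fb{x}_i-\fb{p}_i),
\end{equation}
where $\sigma=2v/\delta$ and $\varphi_i=v\sqrt{\lambda_{i1}/\lambda_{i2}}$.

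\begin{proposition}\label{prop1}
Let~\eqref{eq:act} hold, and let $\fb{p}_i$ be $v$-Lipschitz with $\fb{p}_i(0)=\fb{x}_i(0)$. Then $\|\fb{x}_i-\fb{p}_i\|\le\delta$ and $\|\db{x}_i\|\le3v$ for all $t\ge0$. Moreover, for some constants $C_0,\rho_0>0$,
\begin{multline}\label{eq:track}
\|\db{x}_i(t)\|+\|\fb{x}_i(t)-\fb{p}_i(t)\|\\
\le C_0\sup_{0\le\tau\le t}e^{-\rho_0(t-\tau)}\big(\|\fb{f}_i(\tau)\|+\|\db{p}_i(\tau)\|\big).
\end{multline}
\end{proposition}
\begin{proof}
Drop the index $i$ and let $\fb{z}=\sigma(\fb{x}-\fb{p})$. Then $\db{x}=\fb{s}-\fb{z}$ and
\[
\db{z}=\sigma(\fb{s}-\fb{z}-\db{p}),\qquad
\fb{M}\db{s}+\fb{C}\fb{s}=\fb{u}+\fb{f}+\fb{M}\db{z}+\fb{C}\fb{z},
\]
with $\fb{s}(0)=\fb{z}(0)=\fb{0}$. Let $V=\frac12\fb{s}\tr\fb{M}\fb{s}$. As long as $V\le\frac12\lambda_1v^2$, one has $\|\fb{s}\|\le v$, and the first equation gives $\|\fb{z}\|\le2v$. Hence $\|\db{x}\|\le3v$, $\|\db{z}\|\le4\sigma v$ and
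\[
\|\fb{M}\db{z}+\fb{C}\fb{z}\|\le\mu:=4\sigma\lambda_2v+6cv^2 .
\]
By~\eqref{eq:act}, $\mu<\overline u-\overline f$. By P.2, almost everywhere,
\[
\dot V\le\|\fb{s}\|\left(\overline f+\mu-\overline u\min(1,\|\fb{s}\|/\varphi)\right).
\]
Suppose that $V$ reaches $\frac12\lambda_1v^2$ for the first time at $t'$. Then $\|\fb{s}(t')\|\ge\varphi$, so the right side, which is continuous, is negative near $t'$. Thus $V$ decreases just before $t'$, a contradiction. The bounds therefore hold for all time, and $\|\fb{x}-\fb{p}\|\le2v/\sigma=\delta$.

Next, let $A=\sigma\lambda_2+3cv$ and $U=V+\frac{A}{2\sigma}\|\fb{z}\|^2$. Since $\fb{s}\tr\fb{u}\le-(\overline u/v)\|\fb{s}\|^2$ and $\overline u/v\ge\sigma\lambda_2+2A$,
\begin{align*}
\dot U\le{}&-A\left(2\|\fb{s}\|^2-2\|\fb{s}\|\|\fb{z}\|+\|\fb{z}\|^2\right)\\
&+\|\fb{s}\|\|\fb{f}\|+A(\|\fb{s}\|+\|\fb{z}\|)\|\db{p}\| .
\end{align*}
The quadratic form in parentheses is positive definite. Young's inequality gives $\dot U\le-4\rho_0U+C(\|\fb{f}\|+\|\db{p}\|)^2$ for some $\rho_0,C>0$. Integration from $U(0)=0$ yields~\eqref{eq:track}.
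\end{proof}

The proxies are piecewise affine. Let $\fb{p}_i[k]=\fb{x}_i(0)$ for $k\le0$. At \emph{step} $k\ge1$, that is, at time $t_k$, slave $i$ selects a point $\fb{p}_i[k]$ with
\begin{equation}\label{eq:step}
\|\fb{p}_i[k]-\fb{p}_i[k-1]\|\le vh .
\end{equation}
During $[t_k,t_{k+1}]$, its proxy moves at constant velocity from $\fb{p}_i[k-1]$ to $\fb{p}_i[k]$. Proposition~\ref{prop1} then applies.

For $e=\{i,j\}$, let $\cB_e(a)$ be the closed ball with centre $\frac12(\fb{p}_i[a]+\fb{p}_j[a])$ and diameter
\[
\ell_e=\hat r_e+2Hv\oT=\hat r_e+2mvh .
\]
Such a ball \emph{encloses $e$ at step $k$} if it contains $\fb{p}_i[b]$ and $\fb{p}_j[b]$ for all $k-q-1\le b\le k$.

\begin{proposition}\label{prop2}
Let~\eqref{eq:act}, \eqref{eq:margin} and~\eqref{eq:step} hold.
\begin{enumerate}[label=(\alph*)]
\item A link enclosed at step $k$ exists throughout $[t_k,t_{k+1}]$.
\item If $e$ is short in $\fb{p}[s]$, $s\ge0$, then $\cB_e(s)$ encloses it at steps $s+1,\dots,s+m$, and also at step $0$ if $s=0$.
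\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $t\in[t_k,t_{k+1}]$ and $t'\in[t-\oT,t]$. By convexity, the ball contains $\fb{p}_i(t)$ and $\fb{p}_j(t')$. Hence $\|\fb{x}_i(t)-\fb{x}_j(t')\|\le\ell_e+2\delta<r_e$. The same holds with $i$ and $j$ exchanged.

(b) If $|b-s|\le m$, then $\fb{p}_i[b]$ and $\fb{p}_j[b]$ are within $\hat r_e/2+mvh=\ell_e/2$ of the centre. The indices required at steps $s+1,\dots,s+m$ lie in $[s-q,s+m]$, and $q\le m$. The claim for step $0$ holds because the proxies are constant for $b\le0$.
\end{proof}

\subsection{Switching Tree Network}

The \emph{stamp} $a_e[s]$ of a pair $e$ is the last step $a\in[0,s]$ such that $e$ is short in $\fb{p}[a]$. If there is no such step, $e$ is unstamped. A stamped pair is \emph{stale} at step $s$ if $a_e[s]<s$.

At step $s$, the stamped pairs are ranked as follows. Pinned pairs come first, in a fixed order. The others follow, with later stamps ranked higher and ties broken by a fixed order of the labels. A \emph{detour} of $e$ is a path between its ends whose pairs all outrank $e$. Define
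\[
\cT[s]=\{\text{stamped pairs with no detour at step } s\}.
\]
By Assumption~\ref{a1}, the stamped pairs form a connected graph for $s\ge0$. Hence $\cT[s]$ is the spanning tree that Kruskal's algorithm builds when it scans them by decreasing rank. In particular, for a stamped $e\notin\cT[s]$, the path in $\cT[s]$ between the ends of $e$ is a detour.

The next lemma shows that an unpinned link can enter the tree only while it is short.

\begin{lemma}\label{lem1}
If $e\in\cT[s]\setminus\cP$, then $e\in\cT[b]$ for all $a_e[s]\le b\le s$.
\end{lemma}
\begin{proof}
The stamp of $e$ is the same at steps $b$ and $s$, and no stamp decreases. A detour of $e$ at step $b$ would thus remain a detour at step $s$.
\end{proof}

The slaves learn about the tree through \emph{records}. At step $k$, slave $i$ issues a record containing $i$, $k$, the points $\fb{p}_i[k-q],\dots,\fb{p}_i[k]$, and the radii and stamps $a_e[k-q]$ of its own pairs. It continuously broadcasts a table of the records it knows, and discards those that are more than $m$ steps old. At each step, it first merges the tables that it hears, then selects $\fb{p}_i[k]$, and then issues its record.

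By Assumption~\ref{a3}, if $i$ hears $j$ at step $k$, it obtains every unexpired record that $j$ held at step $k-q$. If $e=\{i,j\}$ is short in $\fb{p}[b]$, Proposition~\ref{prop2} shows that $i$ obtains $\fb{p}_j[b]$ by step $b+q$. So slave $i$ does know $a_e[k-q]$ at step $k$. Further, the records issued at step $s$ by the two ends of a pair determine its stamp at $s$. A slave that holds the step-$s$ records of all vertices of a detour can therefore recognize that detour.

\subsection{Time-Delay Slave Swarm}

The decision at step $k$ refers to the earlier step $s=k-m$. Call $k$ a \emph{rest step} if $\lfloor k/q\rfloor$ is odd. For a pair stamped at $s$, let the \emph{anchor} $\alpha_e[k]$ be the largest odd multiple of $q$ in the interval
\[
\big(a_e[s]+m,\ k-q\big],
\]
and let $\alpha_e[k]=a_e[s]$ if there is none. Write $\cB_e[k]=\cB_e(\alpha_e[k])$.

Slave $i$ \emph{guards} $e=\{i,j\}$ at step $k$ if the following conditions hold:
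\begin{enumerate}[label=G.\arabic*]
\item $e$ is stale at step $s$;
\item $e$ is pinned, or the step-$s$ records held by $i$ show no detour of $e$;
\item $i$ has heard $j$ at all steps $a_e[s]+1,\dots,k$, and $\fb{p}_i[k-1]\in\cB_e[k]$.
\end{enumerate}
The first part of G.3 ensures that $i$ has received the point of $j$ that defines $\cB_e[k]$. Nothing is guarded at steps $k\le m$.

Let $\mathcal{S}_i[k]$ be the intersection of the balls $\cB_e[k]$ of the links that $i$ guards, or $\mathbb{R}^n$ if there are none. Let $\fb{d}_i[k]=\fb{y}_i(t_k)-\fb{y}_i(t_{k-1})$. If $k$ is a rest step and $i$ guards some link, then $\fb{p}_i[k]=\fb{p}_i[k-1]$. Otherwise,
\begin{equation}\label{eq:update}
\fb{p}_i[k]=\operatorname{Proj}_{\mathcal{S}_i[k]}\big(\fb{p}_i[k-1]+\fb{d}_i[k]\big).
\end{equation}
The set $\mathcal{S}_i[k]$ is closed and convex, and it contains $\fb{p}_i[k-1]$. So the Euclidean projection is well defined and, being nonexpansive, it ensures~\eqref{eq:step}.

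\begin{remark}
The rest steps allow a guarded link to move. After both ends have rested for a time $\oT$, their delayed data are exact and they can recentre their ball at no cost in range. A slave that guards nothing never rests. No agreement protocol is needed: the next lemma shows that both ends act alike on every link that matters.
\end{remark}

\begin{lemma}\label{lem2}
Let $s\ge0$, $e\in\cT[s]\cup\cP$ and $a=a_e[s]$. Then $e$ is enclosed at all steps in $[a+1,s+m]$, and both its ends guard it at all steps in $(a+m,s+m]$.
\end{lemma}
\begin{proof}
Proposition~\ref{prop2} covers the steps up to $a+m$, and $\cB_e[a+m]=\cB_e(a)$. For $a+m<k\le s+m$, we show by induction that both ends guard $e$ and that $\cB_e[k]$ encloses $e$ at step $k$.

Since $a_e[k-m]=a<k-m$, G.1 holds. Either $e$ is pinned or, by Lemma~\ref{lem1}, it has no detour at step $k-m$. So G.2 holds. The enclosures at steps $a+1,\dots,k-1$ show that the ends hear each other throughout $[t_{a+1},t_k]$.

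We claim that $\cB_e[k]$ contains the points of both ends with indices $k-q-1,\dots,k-1$. If $\alpha_e[k]=\alpha_e[k-1]$, this follows from the enclosure at step $k-1$. Otherwise, $\alpha_e[k]=k-q$ is an odd multiple of $q$ greater than $a+m$. Then $k-q,\dots,k-1$ are rest steps at which both ends guarded $e$. The points of each end thus coincide for the indices $k-q-1,\dots,k-1$. The two resulting points are at most $\ell_e$ apart, by the enclosure at step $k-1$. Their midpoint is the centre of $\cB_e[k]$, which proves the claim.

Hence G.3 holds and both ends guard $e$ at step $k$. Both select their new points in $\cB_e[k]$, which completes the enclosure.
\end{proof}

The last lemma of this subsection shows that redundant links are released in time.

\begin{lemma}\label{lem3}
Let an unpinned pair $e$ have a detour at step $s$ with at most $2H$ links, all of which exist throughout $[t_{s+1},t_{s+m}]$. Then neither end guards $e$ at step $s+m$.
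\end{lemma}
\begin{proof}
Suppose that $i$ guards $e=\{i,j\}$. By G.3, $i$ hears $j$ at step $s+m$. Along the detour, each vertex is within $H$ links of $i$ or within $H-1$ links of $j$. Its step-$s$ record advances at least one link every $q$ steps. In the first case, the record reaches $i$ by step $s+m$. In the second, it reaches $j$ by step $s+m-q$, and then $i$ by step $s+m$. So $i$ recognizes the detour, contrary to G.2.
\end{proof}

\begin{theorem}\label{th1}
Under Assumptions~\ref{a1}--\ref{a4}, let $\delta\in(0,\eta)$ satisfy~\eqref{eq:act} and~\eqref{eq:margin}. Then the control~\eqref{eq:u}, with the proxies defined above, solves Problem~\ref{prob}. In addition, for every $s\ge0$:
\begin{enumerate}[label=(\alph*)]
\item if $\fb{p}[s]$ is $\Delta$-admissible, then no link is guarded at step $s+m$;
\item if $\Delta=N-1$, then the unpinned links guarded at step $s+m$ are exactly the stale unpinned links of $\cT[s]$. Their number is one less than the number of components of $\hG(\fb{p}[s])\cup\cP$.
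\end{enumerate}
\end{theorem}
\begin{proof}
The first objective follows from~\eqref{eq:u}, \eqref{eq:step} and Proposition~\ref{prop1}.

For the second, let $t\in[t_k,t_{k+1}]$. If $k\le m$, Proposition~\ref{prop2} shows that $\cG(t)$ contains $\hG(\fb{x}(0))$. If $k>m$, Lemma~\ref{lem2} and Proposition~\ref{prop2} show that it contains $\cT[k-m]\cup\cP$. In both cases, $\cG(t)$ is connected and contains $\cP$.

To prove (a), note that no pinned link is stale at $s$. The ends of any stale pair are joined by at most $\Delta\le2H$ short links. These outrank the pair and, by Proposition~\ref{prop2}, exist throughout $[t_{s+1},t_{s+m}]$. Lemma~\ref{lem3} applies.

For the third objective, let $\fb{y}$ be $\Delta$-admissible on $[0,t]$. By (a) and induction, nothing is guarded and $\fb{p}[k]=\fb{y}(t_k)$ whenever $0\le t_k\le t$. Thus $\fb{p}_i(t)$ is a convex combination of values of $\fb{y}_i$ that are at most $2h$ old. It follows that $\|\fb{x}_i(t)-\fb{y}_i(t)\|\le\delta+2vh\le\eta$.

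In (b), the stale links of $\cT[s]$ are guarded by Lemma~\ref{lem2}. Every other stale unpinned pair has a detour in $\cT[s]$ with at most $N-1\le2H$ links. These links exist throughout $[t_{s+1},t_{s+m}]$ by Lemma~\ref{lem2}, so the pair is not guarded by Lemma~\ref{lem3}. Finally, pinned and short pairs outrank all others. Hence $\cT[s]$ contains a spanning tree of each component of $\hG(\fb{p}[s])\cup\cP$, and the count follows.
\end{proof}

Statement (a) also applies after an intervention: the commands pass unaltered again once the proxies have been admissible for a time $H\oT$. By (b), the design for $\Delta=N-1$ guards the fewest unpinned links that can join the components.

\subsection{Sharpness of the Range Margin}

The next theorem allows the controller to know the dynamics and the entire initial configuration.

\begin{theorem}\label{th2}
Let $\cP=\emptyset$, let all radii equal $r$, and let $\hat r=r-\epsilon$. Suppose that one of the following holds:
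\begin{enumerate}[label=(\alph*)]
\item $n\ge3$, $N\ge2\Delta$ and $\epsilon+2\eta<\hat r/4$;
\item $n\ge2$, $N\ge\Delta+1$ and $\epsilon+2\eta<\hat r/(3\kappa+3)$.
\end{enumerate}
If $\epsilon+2\eta<2Hv\oT$, then no distributed control solves Problem~\ref{prob}, for any actuator bounds. In case (a), the second and third objectives are already incompatible.
\end{theorem}
\begin{proof}
Assume that such a control exists. Choose $g$ with $\epsilon+2\eta<g<2Hv\oT$, such that $g\le\hat r/4$ in case (a) and $G:=(\kappa+1)g\le\hat r/3$ in case (b). Let $t^\ast=g/(2v)<H\oT$. Set all external forces to zero, and all delays to $\oT$ before $t^\ast$.

\emph{Step 1: Initial configuration.} The slaves occupy sites in an upper layer and in its mirror image about height zero. A graph $\Gamma$ on the sites consists of edges within the layers and of vertical \emph{rungs} of length $\hat r$.

In case (a), the upper layer is a horizontal regular polygon at height $\hat r/2$, with $2H-1$ vertices and side $L=\sqrt{\hat r^2-g^2}$. It is a single point if $H=1$. The graph $\Gamma$ contains the sides of both polygons and a rung at every vertex.

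In case (b), the upper layer is a row of $H$ sites with horizontal spacing $L=\sqrt{\hat r^2-G^2}$. Its end sites have height $\hat r/2$ and its other sites have height $(\hat r+G)/2$. The graph $\Gamma$ joins consecutive sites in each row and has rungs only at the ends.

Since $2H-1\le\Delta$, there are at most $N$ sites. Distribute the slaves so that every site is occupied. Call the ends of the rungs \emph{terminals}. In both cases, each layer has diameter $H-1$ in $\Gamma$, and each terminal $z$ has a terminal $z^\ast$ at distance $H$ from it.

\emph{Step 2: Commands.} The command $\fb{w}^0$ moves the upper layer up and the lower layer down at speed $v$. For a terminal $z$, the command $\fb{w}^z$ differs from $\fb{w}^0$ only by reversing the direction at $z$.

Under $\fb{w}^z$, the rung at $z$ keeps the commanded length $\hat r$. Until $t^\ast$, an edge within a layer has horizontal extent $L$, and vertical extent at most $g$ in case (a) and at most $G/2+g\le G$ in case (b). So it stays short. The commanded graph thus has diameter at most $2H-1\le\Delta$, and all slaves track $\fb{w}^z$ within $\eta$ on $[0,t^\ast]$.

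\emph{Step 3: No shortcuts.} Call a run \emph{confined} if $\|\fb{x}_i(t)-\fb{x}_j(t')\|>r$ for all $t,t'\le t^\ast$ whenever the sites of $i$ and $j$ are distinct and not adjacent in $\Gamma$.

In case (b), such sites are initially at distance at least
\[
\min\left(2L,\ \hat r+G,\ \sqrt{L^2+\hat r^2}\right)=\hat r+G .
\]
By the first objective, each slave travels at most $\kappa g/2$ until $t^\ast$. The distances remain at least $\hat r+g>r$, so every run is confined.

In case (a), consider the positions commanded by $\fb{w}^0$ or by one $\fb{w}^z$, at any two times up to $t^\ast$. Nonadjacent sites in one layer are at least $2L\cos(\pi/5)$ apart. Nonadjacent sites in different layers are at least $\sqrt{L^2+(\hat r-g/2)^2}$ apart. Both numbers exceed $\hat r+g$ because $g\le\hat r/4$. Since $\hat r+g-2\eta>r$, any run in which all slaves track one of these commands within $\eta$ is confined.

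\emph{Step 4: Indistinguishability.} Consider the auxiliary system that discards all messages between distinct nonadjacent sites. Up to $t^\ast$, a confined run of either system is also a run of the other. In particular, both systems have the same runs under the commands $\fb{w}^z$.

In the auxiliary system, the slaves at distance at least $d$ from $z$ have the same motions and broadcasts under $\fb{w}^0$ and $\fb{w}^z$ at all times $t\le t^\ast$ with $t<d\oT$. This holds for $d=0$ by causality. It passes from $d$ to $d+1$ because a slave at distance at least $d+1$ has the same command in both runs and hears only slaves at distance at least $d$, with delay $\oT$.

Because $t^\ast<H\oT$, the slaves at a terminal $z$ move under $\fb{w}^0$ exactly as under $\fb{w}^{z^\ast}$. They therefore track $\fb{w}^0$ within $\eta$ until $t^\ast$. In case (a), all sites are terminals, so this auxiliary run is confined and is the true run. In case (b), the true run is confined, so it is the auxiliary run.

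\emph{Step 5: Disconnection.} At time $t^\ast$ under $\fb{w}^0$, slaves at opposite ends of a rung are at least $\hat r+g-2\eta>r$ apart. By confinement, all other pairs from different layers are also more than $r$ apart. Let the delays drop at $t^\ast$ to a small positive value, which does not affect the positions up to $t^\ast$. By continuity, \eqref{eq:hear} fails for all these pairs. Hence $\cG(t^\ast)$ is disconnected, a contradiction.
\end{proof}

\begin{remark}
The two theorems identify~\eqref{eq:crit} as the threshold in the settings of Theorem~\ref{th2}. If $\epsilon>\epsilon^\ast$, every tolerance $\eta>0$ is attainable with sufficiently strong bounded actuators. If $\epsilon<\epsilon^\ast$, no sufficiently small tolerance is attainable with any actuators. For a fixed tolerance, the necessary margin $\epsilon^\ast-2\eta$ and the sufficient margin $\epsilon^\ast+2\delta$ differ by less than $4\eta$.
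\end{remark}

\subsection{ISS Swarm Teleoperation}\label{sec:iss}

In the task of~\cite{Yang}, a user force drives a swarm that otherwise synchronizes. To realize this task, let $\overline r=\max_e r_e$ and, for $t\in[t_k,t_{k+1})$, set
\begin{equation}\label{eq:sync}
\fb{w}_i(t)=\gamma_i\fb{f}_i(t)+\frac{v}{4\overline r}\big(\overline{\fb{p}}_i[k]-\fb{p}_i[k]\big).
\end{equation}
Here $\overline{\fb{p}}_i[k]$ is the average of $\fb{p}_j[k-q]$ over the slaves $j$ that $i$ hears at step $k$. The gains satisfy $\gamma_i\ge0$ and $\gamma_i\overline f_i\le v/2$. A slave that receives its force command from a master uses $\gamma_i>0$. A slave that does not know $\fb{f}_i$ uses $\gamma_i=0$.

The command~\eqref{eq:sync} satisfies Assumption~\ref{a2}, by induction on $k$. Indeed, if it does so before $t_k$, then $\cG(t_k)$ is connected, so $i$ hears some slave. For each slave $j$ that it hears, \eqref{eq:hear}, \eqref{eq:step} and Proposition~\ref{prop1} give
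\[
\|\fb{p}_j[k-q]-\fb{p}_i[k]\|\le\overline r+2\delta+2v\oT<2\overline r .
\]

Let $\beta=vh/(4\overline r)<1/2$. The point projected at step $b$ is $\bm{\zeta}_i[b]+\bm{\xi}_i[b]$, where
\[
\bm{\zeta}_i[b]=(1-\beta)\fb{p}_i[b-1]+\beta\overline{\fb{p}}_i[b-1]
\]
and $\bm{\xi}_i[b]$ is the integral of $\gamma_i\fb{f}_i$ over $[t_{b-1},t_b]$.

Let $W=m+3q$. Every anchor satisfies $\alpha_e[b]>b-W$. Indeed, either the stamp $a_e[b-m]$ exceeds $b-W$, or the interval that defines the anchor contains $(b-3q,b-q]$, in which there is an odd multiple of $q$. Define
\[
X[k]=\{\fb{p}_i[b]:\ 1\le i\le N,\ k-W\le b\le k\},
\]
let $D[k]$ be the Euclidean diameter of $X[k]$, and let $K=2qN+W$.

The next lemma shows that the guards cannot block synchronization. Its propagation step follows the standard analysis of delayed averaging~\cite{Blondel}. The projections require an additional estimate.

\begin{lemma}\label{lem4}
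There is a constant $\theta\in(0,1)$ such that, for all $k\ge0$,
\[
D[k+K]\le(1-\theta^2)D[k]+4K\xi ,
\]
where $\xi=\max\{\|\bm{\xi}_i[b]\|:\ 1\le i\le N,\ k<b\le k+K\}$.
\end{lemma}
\begin{proof}
Let $\overline R=N\overline r+(W+2K)vh$, $\ell=\min_e\ell_e$ and $\omega=\ell^2/(16\overline R^2)<1$.

\emph{Step 1: Projections retain depth.} For $R\in[0,\overline R]$, define the depth $\psi(\fb{p})=R-\|\fb{p}\|$. Let $\fb{p}$ be the projection of a point $\bm{\zeta}$ onto a nonempty intersection of finitely many balls of diameter at least $\ell$. If $\bm{\zeta}$ and all centres have nonnegative depth, then
\begin{equation}\label{eq:depth}
\psi(\fb{p})\ge\omega\psi(\bm{\zeta}).
\end{equation}
Suppose not. Then $\|\fb{p}\|>\|\bm{\zeta}\|$, so $\fb{p}\tr(\fb{p}-\bm{\zeta})>0$. Also,
\[
R^2-\|\fb{p}\|^2\le2R\psi(\fb{p})\le2\omega R^2\le\ell^2/8 .
\]
For each ball with centre $\fb{c}$ that has $\fb{p}$ on its boundary,
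\[
2\fb{p}\tr(\fb{p}-\fb{c})=\|\fb{p}\|^2-\|\fb{c}\|^2+\|\fb{p}-\fb{c}\|^2\ge\ell^2/8>0 .
\]
A small displacement of $\fb{p}$ towards the origin thus stays in all balls and approaches $\bm{\zeta}$. This contradicts the definition of $\fb{p}$.

\emph{Step 2: Depth propagates.} Take any $\fb{o}\in X[k]\cup X[k+K]$ as the origin. Let $R_{\fb{o}}$ be the largest distance from $\fb{o}$ to a point of $X[k]$, and let $R=R_{\fb{o}}+K\xi$. At each step the enclosed links form a connected graph, so the points of that step are within $N\overline r$ of each other. With~\eqref{eq:step} and $\xi\le vh$, this gives $R\le\overline R$.

Apply~\eqref{eq:depth} inductively with the radius $R_{\fb{o}}+(b-k-1)\xi$. Since projections are nonexpansive,
\begin{equation}\label{eq:grow}
\|\fb{p}_i[b]\|\le R_{\fb{o}}+(b-k)\xi,\qquad k\le b\le k+K .
\end{equation}
So all points and centres involved have nonnegative depth for the radius $R$. Let $\nu=\omega\beta/N$. Since $\psi$ is concave and $1$-Lipschitz, \eqref{eq:depth} gives, for $k<b\le k+K$,
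\begin{align}
\psi(\fb{p}_i[b])&\ge\nu\psi(\fb{p}_i[b-1])-\xi ,\label{eq:self}\\
\psi(\fb{p}_i[b])&\ge\nu\psi(\fb{p}_j[b-q-1])-\xi .\label{eq:nbr}
\end{align}
Inequality~\eqref{eq:self} holds at every step, trivially so if $i$ rests. Inequality~\eqref{eq:nbr} holds if $b$ is not a rest step and $i$ hears $j$ at step $b-1$.

Say that $i$ is \emph{reached} at step $b$ if
\[
\psi(\fb{p}_i[b])\ge\nu^{b-k}\psi(\fb{p}_1[k])-(b-k)\xi .
\]
Slave $1$ is reached at $b_0=k$, and a reached slave stays reached by~\eqref{eq:self}. Let $b_1<\dots<b_{N-1}$ be consecutive multiples of $2q$, with $b_1\in(k+q,k+3q]$. These are not rest steps, and $b_l-q-1\ge b_{l-1}$. If some slave is not reached at $b_{l-1}$, then the connected graph $\cG(t_{b_l-1})$ has a link that leaves the set reached at $b_{l-1}$. By~\eqref{eq:nbr}, one more slave is reached at $b_l$. Hence all slaves are reached at $b_{N-1}\le k+K-W$. With $\theta=\nu^K$, every $\fb{p}\in X[k+K]$ then satisfies
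\begin{equation}\label{eq:star}
\|\fb{p}-\fb{o}\|\le(1-\theta)R_{\fb{o}}+\theta\|\fb{p}_1[k]-\fb{o}\|+2K\xi .
\end{equation}

\emph{Step 3: The diameter contracts.} By~\eqref{eq:star} with $\fb{o}\in X[k]$, each point of $X[k+K]$ is within $D[k]+2K\xi$ of all points of $X[k]$. By~\eqref{eq:star} with $\fb{o}=\fb{p}_1[k]$, it is within $(1-\theta)D[k]+2K\xi$ of $\fb{p}_1[k]$. Substituting these two bounds in~\eqref{eq:star} with $\fb{o}\in X[k+K]$ proves the lemma.
\end{proof}

Let $\bm{\phi}$ stack all velocities $\db{x}_i$ and all differences $\fb{x}_i-\fb{x}_j$, and let $\fb{f}$ stack the forces.

\begin{corollary}\label{cor1}
Under the hypotheses of Theorem~\ref{th1} and with the command~\eqref{eq:sync}, there are constants $C,\rho>0$ such that
\[
\|\bm{\phi}(t)\|\le Ce^{-\rho t}\|\bm{\phi}(0)\|+C\sup_{0\le\tau\le t}e^{-\rho(t-\tau)}\|\fb{f}(\tau)\|
\]
for all $t\ge0$ and for all initial configurations, forces and delays that satisfy Assumptions~\ref{a1}--\ref{a4}. In particular, $\bm{\phi}$ is bounded, and it tends to zero if $\fb{f}$ does.
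\end{corollary}
\begin{proof}
Iterate Lemma~\ref{lem4} over the multiples of $K$, and use~\eqref{eq:grow} between them. For small enough $\rho\in(0,\rho_0]$, this bounds $D[k]$ by an expression of the stated form at $t=t_k$, because $D[0]\le\|\bm{\phi}(0)\|$. On $[t_k,t_{k+1}]$, one has $\|\fb{p}_i-\fb{p}_j\|\le D[k]$ and $\|\db{p}_i\|\le D[k]/h$. Substitution in~\eqref{eq:track} and the triangle inequality complete the proof.
\end{proof}

\begin{remark}
To recover the setting of~\cite{Yang}, pin the initial tree, apply a force only to slave $1$, and take $\Delta=1$, $\delta=\epsilon/4$ and any $\eta>\delta$. For every delay bound and all actuator bounds $\overline u_i>\overline f_i$, conditions~\eqref{eq:act} and~\eqref{eq:margin} hold for small enough $v>0$. This choice involves neither $N$ nor the spectrum of the tree. Theorem~\ref{th1} and Corollary~\ref{cor1} then give all three objectives of~\cite[Problem~1]{Yang}. The constants in Corollary~\ref{cor1} do depend on $N$ and are conservative, so no faster convergence rate is claimed.
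\end{remark}

\section{Design Example}

This section evaluates the bounds for one design and reports no experiment. Consider $N\ge80$ point masses of $1$~kg in three dimensions, with $\overline u_i-\overline f_i=20$~N and no pinned links. Let $r=100$~m, $\epsilon=8$~m, $\oT=0.2$~s, $\Delta=40$ and $\eta=0.5$~m, so that $2H\oT=8$~s.

With $\delta=0.4$~m, condition~\eqref{eq:margin} holds for every $v<0.9$~m/s. The left side of~\eqref{eq:act} is then below $16.2$~N, and $q=4$, a sampling period of $50$~ms, suffices. On the other hand, $\epsilon+2\eta=9$~m is less than $\hat r/4=23$~m. Theorem~\ref{th2}(a) therefore excludes every distributed control for $v>1.125$~m/s, even with unlimited actuation.

\section{Conclusions}

This paper has extended connectivity-preserving teleoperation of time-delay EL swarms from a fixed tree to a switching tree, for robots that share a clock and relay messages. Ranking the links by the last time at which they were short lets each robot release redundant links on its own. The resulting bounded control keeps the swarm connected, tracks admissible commands, and yields an exponential ISS estimate in the synchronization task. As the tracking tolerance vanishes, its required margin tends to $2\lceil\Delta/2\rceil v\oT$, which no distributed control can improve in the small-margin settings of Theorem~\ref{th2}. Open questions include the exact threshold for large margins or a fixed tolerance, operation without a common clock, collision avoidance, and passivity of the connection to the master.

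\end{document}
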